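# Exactly Optimal Transmission for the Age of Incorrect Information of Markov Sources Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the cost of computing exactly optimal transmission decisions for the Age of Incorrect Information (AoII). The system has one finite irreducible Markov source, a hybrid automatic repeat request (HARQ) link, and a transmission rate constraint. For every fixed rational HARQ channel and rate, we prove that deciding whether to transmit in a given state is EXP-complete, even when the number of source states is a suitable constant. For such instances of $L$ bits, the worst-case deterministic time is $2^{\Theta(L)}$, with no unproven assumption. For a suitable rate, hardness persists when the constraint is binding. The upper bound comes from an exact finite linear program, which gives an optimal policy for every irreducible source. The lower bound comes from sources whose optimal decisions run a Turing machine along the AoII axis. It follows that optimal policies can need exponentially many thresholds, and that no finite system of rational polynomial inequalities in the transition probabilities determines the optimal action. The hard sources have period two and zero diagonal, and the results concern exact optimality.

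## I. Introduction

A monitor that tracks a remote process needs information that is both recent and correct. The Age of Information [1] measures how recent it is. The Age of Incorrect Information [2] measures how long it has been wrong. If $S_t$ is the source state and $W_t$ is the value held by the monitor, the AoII is

$$\delta_t\triangleq t-\max\{t'\le t: S_{t'}=W_{t'}\}.\tag{1}$$

For symmetric sources [2], [4] and birth-death sources [3], AoII-optimal policies are described by thresholds. For general sources, Cosandal, Akar and Ulukus [5] obtain multiple-threshold policies in a continuous-time model with preemption. The discrete-time works [6], [7] optimize within a threshold class, and [8] studies pull-based monitoring.

Bountrogiannis, Ephremides, Tsakalides and Tzagkarakis [9] formulate the discrete-time problem for an arbitrary irreducible source with HARQ and a rate constraint. They regard the exact solution as intractable and propose a class $\mathcal F(S,W,r)$ with one threshold per source state, receiver state and packet count. This class matches the optimum in their experiments. They leave provably optimal policies as an open problem.

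The model has one link, two actions, and a source that the transmitter cannot influence, so one might expect a structure theorem and a fast algorithm. We give an exact algorithm that takes exponential time, and we prove that exponential time is necessary.

Earlier hardness results for age minimization, such as the NP-hardness in [10], concern many competing links. The closest result is that of Balaji, Kiefer, Novotný, Pérez and Shirmohammadi [11], who prove EXP-completeness for general finite-horizon Markov decision processes (MDPs) with a binary horizon. We borrow their view of backward induction as a piecewise-linear computation carried on top of a common offset. Their reduction chooses the horizon, the rewards and the successors of each action. None of these can be chosen here, so the whole computation must be placed in an uncontrolled source.

The contributions are the following.

- We reduce the problem, without approximation, to a finite linear program for every irreducible source (Theorem 1).
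- We construct sources whose optimal actions are the signs of the units of a prescribed recurrent network (Theorem 2). We then program the network to run a Turing machine (Theorem 3).
- We prove that the optimal action is EXP-complete for a constant number of source states, for every rational channel and rate. For a suitable rate this holds with a binding constraint. Approximating the least rate that attains the unconstrained optimum within any constant factor is EXP-hard (Theorem 4).
- For a constant number of states, we show that exponentially many thresholds can be necessary. We also show that it is undecidable whether a line segment of sources contains one for which a given transmission is optimal (Corollaries 1 and 2).

The constant number of states is large. The hard sources have zero diagonal, so they lie outside the family with largest diagonal entries that is sampled in [9]. Our results do not rule out efficient approximation of the minimum AoII.

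## II. Problem Definition

### A. Communication Model

We use the model of [9]. The source is an irreducible Markov chain on $N\ge2$ states with transition matrix $P$. The system state is $X_t=(S_t,W_t,\delta_t,r_t)$, where $r_t\in\{0,\dots,r_{\max}\}$ is the packet count.

In slot $t$ the transmitter waits ($y_t=0$) or transmits ($y_t=1$). A packet is decoded with probability $d(r_t)$, where $d(\cdot)\in(0,1)$ is non-decreasing. After decoding, $W_{t+1}=S_t$. Otherwise $W_{t+1}=W_t$. The source moves independently of the action and the channel.

The AoII becomes $0$ if $S_{t+1}=W_{t+1}$ and increases by one otherwise. The packet count becomes $\min(r_t+1,r_{\max})$ if a transmission fails and $S_{t+1}=S_t\ne W_t$. In all other cases it becomes $0$. The states $(s,s,0,0)$ are called *synchronized*, and the system starts in one of them.

### B. Optimization Problem

Policies may be randomized and history dependent.

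**Definition 1 (Minimum AoII).** $J^*(R)$ is the infimum of $\limsup_T\frac1T\sum_{t<T}\mathbb E[\delta_t]$ over policies with $\limsup_T\frac1T\sum_{t<T}\mathbb E[y_t]\le R$. The *saturation rate* $R_{\rm sat}$ is the least $R\ge0$ with $J^*(R)=J^*(1)$.

An *occupation measure* [13] is a probability law $\mu$ on state-action pairs such that, for every state $x'$,

$$\sum_y\mu(x',y)=\sum_{x,y}\mu(x,y)\Pr(x'\mid x,y).$$

We write $\mu(f)$ for the mean of $f$. The *frequencies* of a policy are the laws $\frac1T\sum_{t<T}\Pr(X_t=\cdot\,,y_t=\cdot)$.

**Proposition 1.** *$J^*(R)$ is the minimum of $\mu(\delta)$ over occupation measures with $\mu(y)\le R$. Every limit point of the frequencies of an optimal policy is a minimizer. Every occupation measure is the limit of the frequencies of some policy.*

*Proof.* See Appendix A. ∎

We call the minimizers *optimal measures*. An occupation measure is *$\lambda$-optimal* if it minimizes $\mu(\delta+\lambda y)$ without a rate constraint.

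**Definition 2 (The problem TRANSMIT).** Given rational $P$, $d(\cdot)$ and $R\in(0,1]$, and a state $x$, decide whether some optimal measure has $\mu(x,1)>0$. The length of the binary input is denoted by $L$.

We say that action $y$ is *forced* at $x$ if every optimal measure has $\mu(x,y)>0=\mu(x,1-y)$. In our hard instances one action is forced at the queried state. The hardness therefore does not depend on tie-breaking or on unvisited states.

EXP is the class of problems decidable in deterministic time $2^{\mathrm{poly}(L)}$.

## III. Optimal Policy Structure

Let $m(x)$ be the minimum expected time to reach a synchronized state from $x$, with $m=0$ on synchronized states. It does not depend on the AoII. At an unsynchronized state $x$, call action $y$ *fastest* if

$$m(x)=1+\mathbb E[m(X_1)\mid x,y].$$

For an integer $\Delta\ge1$, define a finite constrained MDP $\mathcal K_\Delta$ by merging all ages $\delta\ge\Delta$. At a merged state, only fastest actions are allowed and the cost is $\Delta+m(x)-1$. Elsewhere the cost is $\delta$.

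**Theorem 1.** *For every rational instance there is a computable $\Delta_0\le2^{\mathrm{poly}(L)}$ with the following property. For $\Delta\ge\Delta_0$, the occupation-measure linear program of $\mathcal K_\Delta$ has value $J^*(R)$. Its optimal solutions are exactly the optimal measures with the ages $\delta\ge\Delta$ merged.*

*Consequently $J^*(R)$, $R_{\rm sat}$, an optimal policy and the answer to TRANSMIT can be computed exactly in time $2^{\mathrm{poly}(L)}$. For fixed $N$, $d(\cdot)$ and $R$, the time is $2^{O(L)}$.*

*Proof.* At large ages only fastest actions can be optimal, and the remaining AoII can then be accounted for exactly. Appendix B gives the argument. ∎

The bound $\Delta_0$ plays the role of a saturation point in the sense of [15]. Unlike the truncation in [9], the reduction is exact at a finite $\Delta$.

## IV. The Class of Network Sources

### A. Construction

Write $d\triangleq d(0)$. A *network* with $k$ units is a pair $b\in[-1,1]^k$, $A\in[-1,1]^{k\times k}$. Choose a prime $p>10k$ and set

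$$\Gamma=\mathbb Z_p^2,\quad n=p^2,\quad K=20n,\quad \varepsilon=\frac d{100n},\quad\gamma=\frac1{4n},\quad\sigma=\frac dn .$$

Let $e_i=(i,i^2)\in\Gamma$ for $0\le i\le2k$, so that $e_0=0$. This is the classical parabola construction of a Sidon set; see [16]. For $i\ne j$, the difference $e_j-e_i$ is nonzero and determines $j-i$ and $j+i$ modulo $p$. Hence these differences are all distinct.

For $i\ge1$, the point $e_i$ *belongs to unit* $[i]\triangleq\lceil i/2\rceil$. Each unit thus has two points. For distinct $i,j\ge1$, define

$$\begin{gathered}
a(0)=\tfrac14,\qquad a(e_j)=\tfrac12,\qquad a(-e_i)=\tfrac14-\tfrac{d}{100}b_{[i]},\\
a(e_j-e_i)=\begin{cases}\frac12-\frac1{200}A_{[i][j]},&[i]\ne[j],\\[2pt] \frac34-\frac1{100}A_{[i][i]},&[i]=[j].\end{cases}
\end{gathered}\tag{2}$$

Give all other points of $\Gamma$ the common value that makes the mean of $a$ equal to $1/2$. At most $7k^2$ points are prescribed, and $n>100k^2$, so this value is within $0.02$ of $1/2$. Therefore

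$$\tfrac15\le a\le\tfrac45,\qquad a(-e)\ge0.48\ \text{ for }e\notin\{e_0,\dots,e_{2k}\}.\tag{3}$$

**Definition 3 (Network source).** Each position $j\in\Gamma$ carries one *primary* state, $K$ *decoy* states and $K$ *relay* states. The transitions are as follows.

- From a primary or decoy, the source moves to a uniformly chosen relay at the same position.
- From a relay at position $i$, it draws a uniform position $j$. It enters the primary at $j$ with probability $a(j-i)$, and a uniformly chosen decoy at $j$ otherwise.

This source is irreducible and has $N=n(2K+1)$ states. Its diagonal is zero, so the packet count is always $0$.

The *offset* is the position of $S_t$ minus the position of $W_t$. A *state of unit $v$ at level $h\ge1$* is a state $(s,w,2h,0)$ in which $s$ and $w$ are primaries and the offset belongs to unit $v$.

### B. Analysis of Network Sources

Positive parts $z^+$ are taken coordinatewise.

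**Theorem 2.** *Fix a network source and $\lambda\ge0$. There are a number $g$, a concave sequence $(B_h)_{h\ge0}$ with $B_0=0$ and increments in $[4,20n]$, and vectors $z(h)\in\mathbb R^k$ of at most linear growth, such that for all $h\ge0$*

$$z(h)=\varepsilon\big(bB_{h+1}+Az(h+1)^+\big)-\frac\lambda d\mathbf 1,\tag{4}$$

$$B_h-(1-\gamma)B_{h+1}+\gamma B_{h+2}+\sigma Z_{h+1}=4h+1-2g.\tag{5}$$

*Here $Z_h\triangleq\sum_vz_v(h)^+$, and $Z_h\le B_h$ for $h\ge1$.*

*The minimum of $\mu(\delta+\lambda y)$ is $g$. An occupation measure is $\lambda$-optimal if and only if the following hold almost surely.*

1. *The receiver holds a primary.*
2. *At a state of unit $v$ at level $h$, the action is to transmit if $z_v(h)>0$ and to wait if $z_v(h)<0$.*
3. *At states that belong to no unit, the action is to wait. If $\lambda=0$, either action is allowed at synchronized states.*

*Proof.* A primary and the decoys at its position have the same future. Moving probability between them changes only the chance to synchronize or transmit, and this gives (4). The remaining transmissions are shown to be strictly harmful. See Appendix C. ∎

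**Proposition 2.** *Suppose $z_1(h)>0$ for all $h$, and let $\mu$ be $\lambda$-optimal. Every state of every unit has positive mass. The states of each unit have total mass in $[\frac1{5n},\frac4{5n}]$, and at least $\frac1{10n}$ of this mass lies at levels $h\le5n$.*

*Proof.* See Appendix D. ∎

### C. Simulation of a Turing Machine

The recursion (4) runs from large ages to small ones and has no initial condition. We use (5) to extract an exact constant. This constant cancels the term $\lambda/d$ and also starts a computation at a large level.

We consider deterministic machines with one two-way infinite tape over $\{0,1\}$, where $0$ is the blank. A halted machine keeps its configuration.

**Theorem 3.** *Fix a machine and a set $Q_+$ of its states. There is an integer $k_0$, depending only on the machine, with the following property. Take integers $q\ge1$ and $q'\ge0$, put $k=k_0+q+q'$, and take any prime $p>10k$. Set*

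$$\kappa=4(\varepsilon/4)^4,\qquad\lambda_0=d\varepsilon\kappa/4 .$$

*For every $\lambda\in[0,\lambda_0]$, input word $I$ and real $H\ge1$, there is a network source with $k$ units such that:*

1. *$z_1(h)>0$ for all $h$, and $q'$ of the units are identically zero.*
2. *There are $q$ output units with a common value $o(h)$, and an integer $h_*>H$. For $0\le i\le h_*$, the value $o(h_*-i)$ is positive if the machine is in $Q_+$ after both $\lfloor i/3\rfloor$ and $\lceil i/3\rceil$ steps. It is negative if the machine is outside $Q_+$ after both.*
3. *If the machine never visits $Q_+$, then $o(h)\le0$ for all $h$.*

*The matrix $P$ is affine in $1/(H+5)$. If $H$ is an integer and the parameters other than $I,H$ are fixed and rational, then $P$ has $O(|I|+\log H)$ bits and is computable in polynomial time.*

*Proof.* Four units produce the constant, three produce a starting pulse, and three layers execute machine steps. The tape encoding is that of Siegelmann and Sontag [12]. See Appendix E. ∎

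## V. Complexity of the Optimal Policy

**Theorem 4.** *Fix any rational HARQ function $d(\cdot)$.*

*(a) For every rational $R\in(0,1]$ there is an $N$ such that TRANSMIT is EXP-complete on $N$-state sources. It is solvable in time $2^{O(L)}$, and every deterministic algorithm needs time $2^{\Omega(L)}$ on infinitely many instances.*

*(b) There are $N$ and rational $R,\lambda>0$ for which the same holds on instances where $J^*$ has slope $-\lambda$ in a neighborhood of $R$. On these instances the constraint is binding.*

*(c) For every $C\ge1$ there is an $N$ such that approximating $R_{\rm sat}$ within a factor $C$ is EXP-hard on $N$-state sources.*

*In (a) and (b), hardness holds for one fixed queried state with $\delta=2$, at which one action is forced.*

*Proof.* The upper bounds follow from Theorem 1.

For the lower bounds we use bounded acceptance: does a given machine accept a given word within a number of steps written in binary? This language is EXP-complete and is decidable in time $2^{O(\ell)}$ on inputs of length $\ell$. Every language decidable in time $2^{O(\ell)}$ reduces to it with linear growth in length. By the time hierarchy theorem [17], it needs time $2^{\Omega(\ell)}$ on infinitely many inputs.

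Fix a machine of our type that decides this language within $T=2^{O(\ell)}$ steps, using a linear-length encoding of the input. Let $Q_+$ consist of its accepting state, and apply Theorem 3 with $H=3T+5n$. For $1\le h\le5n$, the output $o(h)$ is positive on accepted inputs and negative on rejected ones. The matrix $P$ has $O(\ell)$ bits.

Let $x$ be a state of an output unit at level $1$. By Theorem 2 and Proposition 2, every $\lambda$-optimal measure visits $x$. It only transmits there if the input is accepted, and only waits there otherwise. For (a) and (b), it remains to show that the optimal measures at rate $R$ are $\lambda$-optimal.

(a) Take $\lambda=0$, $q=1$ and $q'=0$, and choose $p$ so large that $k/n\le R$. The rule that transmits only where $z_v(h)>0$ gives a $0$-optimal measure of rate at most $4k/(5n)\le R$. Hence every optimal measure is $0$-optimal.

(b) Take $\lambda=\lambda_0$, $q=1$, $q'=8(k_0+1)$ and $R=(k_0+1)/n$. Transmitting only where $z_v(h)>0$ gives a $\lambda$-optimal measure of rate at most $0.8R$. Transmitting also at the $q'$ zero units gives one of rate at least $1.6R$. Mixtures attain every rate $R'\in[0.8R,1.6R]$.

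Every measure of rate at most $R'$ has $\mu(\delta)\ge g-\lambda R'$. Thus $J^*(R')=g-\lambda R'$ on this interval, and every optimal measure is $\lambda$-optimal.

(c) Take $\lambda=0$, $q'=0$ and $q>8C^2k_0$. The saturation rate is the least rate of a $0$-optimal measure. On accepted inputs it is at least $q/(10n)$, by Proposition 2. On rejected inputs the outputs are never positive, so it is at most $4k_0/(5n)$. The ratio of these bounds exceeds $C^2$. ∎

**Corollary 1.** *For every rational $d(\cdot)$ and $R\in(0,1]$, there are an $N$ and an infinite family of $N$-state sources with the following property. For one fixed pair $(s,w)$, the forced action at $(s,w,\delta,0)$ alternates $2^{\Omega(L)}$ times as $\delta$ increases. In particular, no policy in $\mathcal F(S,W,r)$ is optimal for these sources.*

*Proof.* Use the parameters of part (a) and a machine that alternates between a state in $Q_+$ and a state outside it. The signs of $o(h_*-3j)$ alternate with $j$. This gives at least $H/3-1$ alternations, while $L=O(\log H)$. ∎

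**Corollary 2.** *For every rational $d(\cdot)$ and $R\in(0,1]$, there are an $N$ and a state $x$ for which the following is undecidable. Given rational irreducible $N$-state matrices $P_0,P_1$, is there an $\alpha\in(0,1]$ such that some optimal measure of the source $(1-\alpha)P_0+\alpha P_1$ transmits at $x$?*

*Hence the set of $N$-state sources for which some optimal measure transmits at $x$ is not a finite Boolean combination of polynomial inequalities with rational coefficients.*

*Proof.* Use the parameters of part (a) and a universal machine, with $Q_+$ its halting state. As $H$ ranges over $[1,\infty)$, the sources of Theorem 3 trace a segment of the stated form, with $\alpha=6/(H+5)$.

If the machine never halts on $I$, waiting is forced at $x$ for every $H$. If it halts, transmitting is forced for all large $H$. This proves undecidability. A description by polynomial inequalities would make the question decidable, because the first-order theory of the real field is decidable [18]. ∎

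## VI. Conclusion

An exactly optimal AoII policy for a general irreducible source is given by a finite linear program of exponential size. In the worst case, exponential time is unavoidable, even for a single decision and a fixed number of source states. Thresholds do not describe the optimum in general, and neither does any other rule computable in polynomial time from the source.

In the hard instances, the cost difference between the two actions shrinks by a constant factor with every simulated step. Threshold policies may therefore still be very good approximations. We have not determined the complexity of the exact problem for sources with a dominant diagonal, or that of comparing $J^*(R)$ with a given rational number.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "The age of incorrect information: A new performance metric for status updates," *IEEE/ACM Trans. Netw.*, vol. 28, no. 5, 2020.

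[3] Y. Chen and A. Ephremides, "Minimizing age of incorrect information for unreliable channel with power constraint," in *Proc. IEEE GLOBECOM*, 2021.

[4] K. Bountrogiannis, A. Ephremides, P. Tsakalides, and G. Tzagkarakis, "Age of incorrect information with hybrid ARQ under a resource constraint for N-ary symmetric Markov sources," arXiv:2303.18128.

[5] I. Cosandal, N. Akar, and S. Ulukus, "Multi-threshold AoII-optimum sampling policies for CTMC information sources," arXiv:2407.08592.

[6] I. Cosandal, S. Ulukus, and N. Akar, "Minimizing functions of age of incorrect information for remote estimation," arXiv:2504.10451.

[7] I. Cosandal, S. Ulukus, and N. Akar, "Dual-regime absorbing Markov chain theory in remote estimation: Age-minimizing push policies," arXiv:2606.32010.

[8] M. Zanni, M. Assaad, and T. Soleymani, "Age of incorrect information for pull-based state estimation of general Markov sources," arXiv:2608.13248.

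[9] K. Bountrogiannis, A. Ephremides, P. Tsakalides, and G. Tzagkarakis, "Minimizing the age of incorrect information of discrete-time Markov sources with hybrid ARQ," arXiv:2603.28369.

[10] Q. He, D. Yuan, and A. Ephremides, "Optimal link scheduling for age minimization in wireless systems," *IEEE Trans. Inf. Theory*, vol. 64, no. 7, 2018.

[11] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, "On the complexity of value iteration," in *Proc. ICALP*, 2019, arXiv:1807.04920.

[12] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, vol. 50, no. 1, 1995.

[13] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[14] L. I. Sennott, "Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs," *Oper. Res.*, vol. 37, no. 4, 1989.

[15] C. Baier, J. Klein, S. Klüppelholz, and S. Wunderlich, "Maximizing the conditional expected reward for reaching the goal," in *Proc. TACAS*, 2017.

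[16] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *J. London Math. Soc.*, vol. 16, 1941.

[17] S. Arora and B. Barak, *Computational Complexity: A Modern Approach*. Cambridge Univ. Press, 2009.

[18] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. Univ. of California Press, 1951.

## Appendix

### A. Proof of Proposition 1

Let $p_{\min}$ be the least positive entry of $P$, and put

$$\rho=\big(p_{\min}(1-d(r_{\max}))\big)^N,\qquad M=N/\rho .$$

Let $\tau\ge1$ be the next synchronization time. Under any policy, with probability at least $\rho$, the source follows a path of length at most $N$ to the held value while no packet is decoded. Hence, from every state,

$$\Pr(\tau>jN)\le(1-\rho)^j,\qquad\mathbb E\tau\le M,\qquad\mathbb E\tau^2\le2M^2 .\tag{6}$$

It follows that $\Pr(\delta\ge jN)\le(1-\rho)^j$ at every time and under every occupation measure. The mean AoII is therefore at most $M$. These laws are tight, and $\delta$ is uniformly integrable.

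Thus the occupation measures form a compact set on which $\mu(\delta)$ is continuous. Every limit point of the frequencies of a policy is an occupation measure. Its AoII and rate are at most those of the policy.

For the converse, define *steering to $s$* as transmitting exactly when $S_t=s$. In any $2N$ slots this reaches $(s,s,0,0)$ with probability at least $d(0)p_{\min}^{2N}$.

An occupation measure $\mu$ is stationary for the rule $\mu(y\mid x)$. It is therefore a mixture of the stationary laws of positive recurrent classes of that rule. By (6), each class contains a synchronized state. Draw a class according to its weight, steer to such a state, and then follow the rule. The frequencies converge to $\mu$, and the average AoII and rate converge to $\mu(\delta)$ and $\mu(y)$. All claims follow. ∎

We record an identity for later use. For a number $g$ and a function $V$ of at most linear growth in $\delta$, define the *slack*

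$$D(x,y)\triangleq\delta+\lambda y-g+\mathbb E[V(X_1)\mid x,y]-V(x).$$

By stationarity, every occupation measure satisfies

$$\mu(\delta+\lambda y)=g+\mu(D).\tag{7}$$

Suppose $\min_yD(x,y)=0$ for all $x$. A rule that uses only zero-slack actions then produces a measure with $\mu(D)=0$. So the minimum in (7) is $g$, and the $\lambda$-optimal measures are exactly those supported on pairs of zero slack.

### B. Proof of Theorem 1

Below, $C_1,C_2,C_3$ are computable bounds of size $2^{\mathrm{poly}(L)}$. They are $2^{O(L)}$ when $N$, $d(\cdot)$ and $R$ are fixed.

*1) The multiplier.* The function $J^*$ is convex and non-increasing on $[0,\infty)$, with values in $[0,M]$. Let $-\lambda$ be a subgradient at $R$. Then $0\le\lambda\le M/R$, and every occupation measure has $\mu(\delta+\lambda y)\ge J^*(R)+\lambda R$. Hence every optimal measure is $\lambda$-optimal.

*2) The Bellman equation.* We use the vanishing discount method [14]. Let $V_\alpha$ be the optimal $\alpha$-discounted value for the cost $\delta+\lambda y$. Let $v_\alpha$ be its minimum over synchronized states.

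Never transmitting shows that $(1-\alpha)v_\alpha\le M$. Steering to the minimizing state shows that $V_\alpha(x)-v_\alpha\le C_1(1+\delta)$. Since costs are non-negative and $\mathbb E\alpha^\tau\ge1-(1-\alpha)M$ under every policy, we also have $V_\alpha(x)-v_\alpha\ge-M^2$.

Let $\alpha\uparrow1$ along a subsequence on which $(1-\alpha)v_\alpha\to g$ and $V_\alpha-v_\alpha\to V$ pointwise. Each state has finitely many successors, so

$$0\le g\le M,\qquad-M^2\le V\le C_1(1+\delta),\qquad\min_yD(x,y)=0 .$$

*3) Large ages.* Iterate the Bellman equation up to $\tau$, which is justified by (6). For unsynchronized $x$,

$$V(x)=\min\mathbb E\Big[\sum_{t<\tau}(\delta+t+\lambda y_t-g)+V(X_\tau)\Big].$$

All terms other than $\delta\,\mathbb E\tau$ are bounded uniformly over policies. Hence $|V(x)-\delta m(x)|\le C_2$ for every $x$. For unsynchronized $x$, this gives

$$D(x,y)\ge\delta\big(1+\mathbb E[m(X_1)\mid x,y]-m(x)\big)-M-2C_2 .$$

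The vector $m$ solves a nonsingular rational linear system with at most $N^2(r_{\max}+1)$ unknowns. By Cramer's rule, the bracket is at least $1/C_3$ for every action that is not fastest. Take an integer $\Delta_0>C_3(M+2C_2)$. By (7), optimal measures use only fastest actions at ages $\delta\ge\Delta_0$.

*4) Merging.* Let $\mu$ use only fastest actions at ages $\delta\ge\Delta$. Consider $f(x)=(\delta-\Delta)^+m(x)$. Its expected one-step change is $0$ if $\delta<\Delta$. If $\delta\ge\Delta$, the change is

$$(\delta+1-\Delta)(m-1)-(\delta-\Delta)m=\Delta+m-1-\delta .$$

This change has mean zero under $\mu$. So merging preserves the cost, and it clearly preserves the rate.

Conversely, take an occupation measure of $\mathcal K_\Delta$. Start the original system from it, with age $\Delta$ at merged states, and run its stationary rule. A limit point of the frequencies is an occupation measure that merges to the given one. This proves the correspondence of optimal solutions.

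The linear program has $O(N^2(r_{\max}+1)\Delta)$ variables, and linear programs are solvable in time polynomial in their size. Appendix A converts a solution into a policy. For TRANSMIT, take $\Delta$ above the queried age and maximize $\mu(x,1)$ over the optimal solutions. For $R_{\rm sat}$, minimize $\mu(y)$ over the optimal solutions at $R=1$. ∎

### C. Proof of Theorem 2

We use the following fact several times.

$(\ast)$ Suppose a non-negative sequence of at most linear growth satisfies $f(h)\le cf(h+1)$ for all $h\ge h'$, where $c<1$. Then $f(h)=0$ for all $h\ge h'$.

*1) A restricted problem.* Suppose the receiver holds a primary and only primaries may be transmitted. By translation invariance, positions matter only through the offset. For real $g$ and an integer $\delta\ge0$, define

$$U(e,\delta)=\min\mathbb E\sum_{t<\tau}(\delta+1+t+\lambda y_t-g),$$

where the system starts at a relay with offset $e$. Put

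$$B(\delta)=\delta-g+U(0,\delta),\qquad u(e,\delta)=U(e,\delta)-U(0,\delta).$$

From any relay, the next slot is synchronized with probability at least $1/(5n)$. Thus $2\le1+\mathbb E\tau\le10n$ under every restricted policy. So $U$ has at most linear growth, and $B$ is an infimum of affine functions of $\delta$ with slopes in $[2,10n]$.

The value $B(0)$ is continuous in $g$. It is non-negative at $g=0$ and tends to $-\infty$ as $g\to\infty$. Choose $g$ so that $B(0)=0$. Then $B$ is concave with increments in $[2,10n]$, and

$$B(\delta)\ge2\delta,\qquad B(\delta+2+2j)\le(1+j)B(\delta+2)\quad(j\ge0).\tag{8}$$

Define

$$G(e,\delta)=\big(d\,u(e,\delta)-\lambda\big)^+\ \text{ for }e\ne0,\qquad G(0,\delta)=B(\delta).$$

A decoded primary resets the offset to $0$. At a primary with offset $e\ne0$, transmitting therefore saves $d\,u(e,\delta)-\lambda$ relative to waiting. The restricted value function $V$ at offset $e$ is:

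| Source state | Age | Value |
|---|---|---|
| relay | $\delta+1$ | $U(e,\delta)$ |
| decoy | $\delta$ | $B(\delta)+u(e,\delta)$ |
| primary | $\delta$ | $B(\delta)+u(e,\delta)-G(e,\delta)$ |

For $e=0$ the last entry is $0$, which we take as the value of a synchronized state. Since $B(0)=0$, the Bellman equation also holds there. Conditioning on the step out of a relay gives

$$U(e,\delta)=\delta+1-g+B(\delta+2)+\frac1n\sum_{j\in\Gamma}\big[u(j,\delta+2)-a(j-e)G(j,\delta+2)\big].\tag{9}$$

Subtracting the case $e=0$,

$$u(e,\delta)=\frac1n\sum_{j\in\Gamma}\big(a(j)-a(j-e)\big)G(j,\delta+2).\tag{10}$$

*2) Offsets that belong to no unit.* Let $\nu(\delta)=\max_eu(e,\delta)\ge0$. In (10), the term $j=0$ is at most $\varepsilon B(\delta+2)$. By (3), the other terms total at most $\frac35\nu(\delta+2)$. Iterating and using (8),

$$\nu(\delta)\le\varepsilon B(\delta+2)\sum_{j\ge0}(1+j)(3/5)^j\le7\varepsilon B(\delta+2).\tag{11}$$

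For $e\notin\{e_0,\dots,e_{2k}\}$, relations (3), (8) and (11) now give

$$u(e,\delta)\le\Big(-\frac{0.23}n+\frac35\cdot14\varepsilon\Big)B(\delta+2)<0 .$$

At these offsets $G=0$ and waiting is strictly better.

*3) The network equation.* Let $e_i,e_{i'}$ be the two points of unit $v$. By (2) and (10),

$$u(e_i,\delta)-u(e_{i'},\delta)=\frac1n\Big(\frac12-\frac{A_{vv}}{100}\Big)\big(G(e_i,\delta+2)-G(e_{i'},\delta+2)\big).$$

The map $u\mapsto(du-\lambda)^+$ is $1$-Lipschitz. By $(\ast)$, the two points have the same value of $u$ at every age. Put

$$B_h=B(2h),\qquad z_v(h)=u(e_i,2h)-\lambda/d,$$

so that $G(e_i,2h)=d\,z_v(h)^+$. Evaluate (10) at $e=e_i$ and $\delta=2h$.

- The term $j=0$ contributes $\varepsilon b_vB_{h+1}$.
- The two points of a unit $v'\ne v$ contribute $\varepsilon A_{vv'}z_{v'}(h+1)^+$.
- The two points of unit $v$ have coefficients $\frac14$ and $-\frac14+\frac{A_{vv}}{100}$. Together they contribute $\varepsilon A_{vv}z_v(h+1)^+$.

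This proves (4). For $h\ge1$, (8) and (11) give $Z_h\le14k\varepsilon B_h\le B_h$.

Now average (10) over $e$. The mean of $a$ is $1/2$, and $a(e_j)=1/2$ for $j\ge1$. Only the term $j=0$ survives, so

$$\frac1n\sum_eu(e,\delta)=-\gamma B(\delta+2).\tag{12}$$

Substituting this in (9) with $e=0$ and $\delta=2h$ gives

$$B_h=4h+1-2g+B_{h+1}-\gamma B_{h+2}-\gamma B_{h+1}-\sigma Z_{h+1},$$

which is (5). Since $G\ge0$, relations (3), (9) and (12) also give

$$U(e,\delta)\le\delta+1-g+\Big(1-\frac1{5n}\Big)B(\delta+2)\quad\text{for all }e .\tag{13}$$

*4) Removing the restriction.* Call decoys and relays *auxiliary*. We extend $V$ to states where the receiver holds an auxiliary value, including the synchronized ones. Set $V=B(\delta)$ if the source is at a primary or decoy. If it is at a relay, set

$$V=\Phi(\delta)\triangleq\delta-g+(1-1/K)B(\delta+1).$$

In one step, the source enters any given auxiliary state with probability at most $1/K$. Suppose the current age is $\delta$ and the receiver holds an auxiliary value in the next slot. We bound the expected next value of $V$ in two cases.

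If the source is now at a relay, the expected next value is at least

$$(1-1/K)B(\delta+1)=\Phi(\delta)-\delta+g .\tag{14}$$

If the source is now at a primary or decoy, note that $0\le\Phi(\delta+1)-\Phi(0)\le2B(\delta+2)$. The expected next value is then at least

$$\Phi(\delta+1)-\frac2KB(\delta+2)=\delta+1-g+\Big(1-\frac3K\Big)B(\delta+2)>\max_eU(e,\delta).\tag{15}$$

The last inequality follows from (13) and $K=20n$.

We now check the slack of every pair outside the restricted problem.

- *Auxiliary value held, source at a primary or decoy.* Here $V=\delta-g+U(0,\delta)$. If a primary is decoded, the next value is $U(0,\delta)$. Otherwise (15) applies, and this case has probability at least $1-d>0$. Both actions have positive slack.
- *Auxiliary value held, source at a relay.* By (14), both actions have non-negative slack.
- *Primary held, decoy transmitted.* Decoding replaces $U(e,\delta)$ by a strictly larger quantity, by (15). The slack is positive.
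- *Primary held, relay transmitted.* By (14), decoding replaces the value $U(e,\delta-1)$ by at least $\Phi(\delta)$. This is strictly larger by (15), so the slack is positive.

Thus $D\ge0$ at all states with $r=0$, which are the only states that can have mass. An optimal restricted rule started at a synchronized primary gives a measure with $\mu(D)=0$. By (7), the minimum is $g$, and the $\lambda$-optimal measures are those with $\mu(D)=0$.

Such a measure gives no mass to the first case above. It gives none to the second, because the second leads to the first in one step. So the receiver holds a primary, and the age is even whenever the source is at a primary or decoy.

At a state of unit $v$ at level $h$, we have $D(x,0)-D(x,1)=d\,z_v(h)$. At a synchronized primary, $D(x,0)=0$ and $D(x,1)=\lambda$. Together with step 2, this identifies the pairs of zero slack and proves the characterization. ∎

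### D. Proof of Proposition 2

Suppose the receiver holds the primary at position $w$ with positive probability. Then the synchronized state at $w$ has positive mass.

From that state, the source can visit relays and decoys for any number of rounds and then enter any chosen primary. No transmission occurs at relays or decoys. So every unit state with this held value has positive mass.

Transmission is required at unit $1$. Hence the primaries at $w+e_1$ and $w+e_2$ are also held with positive probability. The points $e_1=(1,1)$ and $e_2=(2,4)$ generate $\Gamma$, which proves the first claim.

Relay slots have total mass $1/2$. From any relay, the next state belongs to a given unit with probability in $[\frac2{5n},\frac8{5n}]$. This gives the bounds on the total mass.

Given a relay slot, the age exceeds $10n$ with probability at most $(1-\frac1{5n})^{5n}<\frac12$. So the states of a unit at levels $h\le5n$ have mass at least $\frac14\cdot\frac2{5n}=\frac1{10n}$. ∎

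### E. Proof of Theorem 3

All entries of $b$ and $A$ not specified below are zero. Contributions to the same entry are added. Every unit receives the weight

$$\omega=\frac\lambda{d\varepsilon\kappa}\le\frac14$$

from unit $4$. All resulting entries lie in $[-1,1]$, so Theorem 2 applies. We identify its sequence $z(h)$ one block at a time.

*1) An exact constant.* Define

$$\begin{aligned}
F_1(h)&=\gamma B_h,\\
F_2(h)&=B_h-\sigma Z_h-F_1(h+1),\\
F_3(h)&=(2-\gamma)B_h-\sigma Z_h-F_2(h+1),\\
F_4(h)&=-B_h+F_3(h+1).
\end{aligned}$$

Expanding shows that $F_4(h)$ is the left side of (5) at $h+1$ minus the left side at $h$. Hence $F_4(h)=4$.

All $F_j(h)$ are positive for $h\ge1$. Indeed, $F_2(h)\ge(1-\sigma-2\gamma)B_h$ and $F_3(h)=4+B_{h-1}$.

Let $\kappa_j=(\varepsilon/4)^j$. For $j=1,\dots,4$, read the weights of unit $j$ from the formula for $F_j$:

- $b_j$ is $\kappa_j/\varepsilon$ times the coefficient of $B_h$.
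- Every entry in row $j$ of $A$ receives $\kappa_j/\varepsilon$ times the coefficient of $Z_h$.
- For $j\ge2$, the entry $A_{j,j-1}$ also receives $1/4$ times the coefficient of $F_{j-1}$.

Regard $B$ and $Z$ as given sequences. The positive values $\kappa_jF_j(h+1)$ satisfy the first four equations of (4), because $4\kappa_4=\kappa$ and $\varepsilon\omega\kappa=\lambda/d$.

The actual values $z_j(h)$ satisfy the same equations with the same $B$ and $Z$. The largest difference between the two solutions at level $h$ is at most $\varepsilon/2$ times the largest difference at level $h+1$. By $(\ast)$, they agree.

Thus $z_1(h)>0$ and $z_4(h)=\kappa$ for all $h$. In every equation, the weight $\omega$ cancels the term $-\lambda/d$, and we omit both from now on. The $q'$ units with no other input are identically zero.

*2) The starting pulse.* Put $\theta=\kappa/(40n(H+5))$ and define

$$\begin{aligned}
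z_5(h)&=\varepsilon\big(\theta B_{h+1}-\tfrac12z_4(h+1)^+\big),\\
z_6(h)&=\varepsilon z_5(h+1)^+,\\
z_7(h)&=\varepsilon\big(\tfrac1{6n}z_6(h+1)^+-\varepsilon z_5(h+1)^+\big).
\end{aligned}$$

The increments of $z_5$ lie in $[4\varepsilon\theta,20n\varepsilon\theta]$. Let $h_0$ be the least $h$ with $z_5(h)>0$. Then $20n(h_0+1)\theta>\kappa/2$, so $h_*\triangleq h_0-4>H$. Substitution gives

$$z_7(h)=\frac{\varepsilon^2}{6n}\big(z_5(h+2)^+-6n\,z_5(h+1)^+\big).$$

This is zero for $h<h_0-2$ and positive at $h=h_0-2$.

For $h\ge h_0$ we have $z_5(h+1)>4\varepsilon\theta$. Hence $z_5(h+2)<(1+5n)z_5(h+1)$, and $z_7(h)<0$. So $z_7^+$ is positive at $h_0-2$, possibly positive at $h_0-1$, and zero elsewhere.

*3) One machine step.* Encode a half-tape $i_1i_2\cdots$, read outward from the head, as

$$\xi=\sum_{j\ge1}(2i_j+1)4^{-j}.$$

Then $\xi\in[\frac13,\frac12]$ if $i_1=0$, and $\xi\in[\frac56,1]$ if $i_1=1$. Therefore

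$$i_1=(4\xi-2)^+-(4\xi-3)^+ .$$

Removing a known leading bit $i$ is the map $\xi\mapsto4\xi-2i-1$. Prepending $i$ is the map $\xi\mapsto(\xi+2i+1)/4$.

A configuration is a vector $c$ consisting of the indicators of the machine states and the codes of the two half-tapes. The scanned cell is the first cell of the right half. The constant $1$ is the sum of the indicators, so all affine expressions below are linear in $c$. We use three layers.

*Layer 0* holds $c$.

*Layer 1* holds a copy of $c$, and the units $4\xi-2$ and $4\xi-3$ for each half-tape. Both leading bits are linear in the positive parts of this layer.

*Layer 2* holds a copy of the indicators and the following units. Consider any triple consisting of a machine state and two leading bits. Let $\chi$ count the entries of the triple that disagree with the current configuration. This count is linear in the positive parts of layer 1.

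For each coordinate of the next configuration, let $\phi$ be the linear form in $c$ that gives this coordinate when the triple is the current one. The formulas for removing and prepending bits give $\phi\le3$ on all configurations. Include a unit $\phi-3\chi$. Its positive part is the required coordinate for the current triple, and $0$ for every other triple.

Summing these positive parts over the triples returns the next configuration to layer 0.

Divide all weights of the three layers by a constant $C_0$ so that they lie in $[-1,1]$. The positive part is positively homogeneous. Each passage to the next layer therefore multiplies the intended values by the common factor $\varepsilon/C_0$.

*4) Running the machine.* Feed unit $7$ into layer 0 with weights equal to the initial configuration on $I$. These weights are rationals in $[0,1]$ with $O(|I|)$ bits.

For $h\ge h_0-1$ the layers receive no pulse. Since $\varepsilon k<1$, they vanish there by $(\ast)$.

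One run is loaded at level $h_0-2$ with a non-negative amplitude. A second is loaded at level $h_0-3$ with a positive amplitude. No further pulse arrives. Each layer reads only the preceding layer, and the two runs always occupy different layers, so they do not interact.

At level $h_0-3-i$, the first run carries the indicators after $\lfloor(i+1)/3\rfloor$ steps. The second carries those after $\lfloor i/3\rfloor$ steps.

Each output unit reads the indicator units of all three layers, with weight $+1$ for states in $Q_+$ and $-1$ for the others. The value $o(h_*-i)$ reads level $h_0-3-i$. Since $\lfloor(i+1)/3\rfloor$ equals $\lfloor i/3\rfloor$ or $\lceil i/3\rceil$, claim 2 follows. If the machine never visits $Q_+$, no positive term ever appears, which proves claim 3.

Let $k_0$ be seven plus the number of units in the three layers. Only $b_5=\theta$ and the two tape codes depend on $H$ and $I$. By (2), the function $a$, including its common remaining value, is affine in these quantities. The same is then true of $P$, which proves the final assertions. ∎
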